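# How many training states does a large reservoir need? Minimax limits of finite-shot quantum linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known finite-shot error laws for quantum extreme learning machines describe particular training rules. We determine what the best rule can achieve when the number of outcomes $n_{\rm out}$ may far exceed the training budget. We consider linear readouts trained from exact labels and $N\ge2$ shots per state. The input dimension $d$ is fixed, and the measurement is unknown, well conditioned, and has effects of size $O(1/n_{\rm out})$. For large $n_{\rm out}/N^2$ and enough test shots, the worst-case number of training states needed for a fixed small error is of order $(n_{\rm out}/N^2)^{1-1/(2d^2-2)}$. For a qubit the exponent is $5/6$, and the lower bound already holds for Haar-random pure states and nearly tight measurements. At fixed $N$, full descriptions of the training states would reduce the exponent to $1/2$. More generally, we find the minimax error up to constant factors, jointly in training states, training shots, test shots and outcomes. The result covers $N^2n_{\rm tr}$ polynomially below $n_{\rm out}$ and, for $n_{\rm tr}\gtrsim\log N$, polylogarithmically above it.

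## I. Introduction

A quantum extreme learning machine (QELM) sends an input state through a fixed, uncharacterized device and predicts an observable from a weighted sum of outcome frequencies [1]. Lo Monaco *et al.* [2] analyzed least-squares training on $n_{\rm tr}$ states with $N$ shots each. They found the leading mean-squared error (MSE)

$$\frac{b^2}{N^2}+\frac{V}{Nn_{\rm tr}},$$

to which $M$ test shots add a term of order $1/M$. In their symmetric model, $b$ and $V$ do not depend on the number of outcomes $n_{\rm out}$. Their theorem, however, keeps $n_{\rm out}$ fixed and requires at least that many training states. Since $n_{\rm out}$ grows exponentially with the size of the reservoir, this requirement can be prohibitive even for a qubit input.

Romancino *et al.* [3] have since removed the $N^{-2}$ term, for a fixed device, by using full descriptions of the training states. Refs. [4, 5] study least squares and ridge regression when $n_{\rm tr}$ and $n_{\rm out}$ are comparable. These works analyze specific rules. Here we ask how far *any* rule can relax the requirement on $n_{\rm tr}$, given the labels and counts that least squares uses.

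The answer is governed by

$$\lambda=\frac{N^2n_{\rm tr}}{n_{\rm out}},$$

which measures how often the outcomes of one training state coincide with those of the others. When $\lambda$ is large, the optimal error depends on $N$ and $n_{\rm tr}$ only through their product. When $\lambda$ is polynomially small, learning remains possible, but in the worst case it needs chains of $2d^2-2$ training states linked by coincidences. The dimension of the operator space, which causes the rank deficiency studied in Ref. [2], thus appears in the *exponent* of the sample complexity.

The closest earlier result that we know is due to Kong and Valiant [6]. They estimate the explained variance of a $p$-dimensional regression from about $p^{1-1/k}$ samples, with $k$ set by the desired accuracy, and prove corresponding lower bounds. We borrow their idea of estimating moments along chains of samples. Our task is to output a predictor, so the lower bound must also exclude readouts that work on several indistinguishable devices at once. Our exponent is set by the rank and does not depend on the accuracy.

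Our large-$\lambda$ law has a precedent in binary classification over large alphabets [7, 8]. The scale $\lambda\approx1$ is familiar from subspace recovery in very rectangular matrices [9, 10]. We also use replicate measurements [11], Krylov regression [12], unbiased finite-shot gradients [13] and message passing on trees [14].

Section II defines the problem, Sec. III states the results, and Sec. IV explains the exponent. Section V lists what remains open. All proofs are in the Supplemental Materials.

## II. Quantum linear regression with many outcomes

Write $n=n_{\rm tr}$, $m=n_{\rm out}$, and

$$r=d^2-1,\qquad T=Nn,\qquad \lambda=N^2n/m .$$

A *task* consists of an ensemble $\pi$ of states on $\mathbb C^d$, a POVM $(\mu_a)_{a=1}^m$, and an observable with $\|\mathcal O\|\le1$. Put $p_a(\rho)={\rm tr}(\mu_a\rho)$ and $y(\rho)={\rm tr}(\mathcal O\rho)$. We call the task *admissible* if

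$$\|\mu_a\|\le d/m\ \text{ for all }a,\qquad m\,\mathbb E_\pi[pp^T]\ \text{ has }d^2\text{ eigenvalues}\ge\kappa. \tag{1}$$

The first condition holds whenever all effects have equal trace. The second is the signal-conditioning assumption of Ref. [2], rescaled so that its symmetric model has $\kappa=(d+1)^{-2}$ for every $m$.

Training states $\rho_1,\dots,\rho_n$ are drawn independently from $\pi$. A *training rule* receives the label $y_i=y(\rho_i)$ and $N$ outcomes for each state, and returns $w\in\mathbb R^m$. Its error is

$$\mathrm{MSE}=\mathbb E\,\big[w\cdot\hat p_M(\sigma)-y(\sigma)\big]^2 .$$

Here $\sigma\sim\pi$ is a fresh state and $\hat p_M(\sigma)$ is its frequency vector from $M\in\{1,2,\dots,\infty\}$ shots. Let $\mathrm{MSE}^\star$ be the infimum, over all possibly randomized rules, of the worst error over admissible tasks.

*Standing conventions —* We fix $d\ge2$ and

$$0<\kappa<\kappa_d=[(d-1)r]^{-2}.$$

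For a qubit, $\kappa_d=1/9$ is the tight-design value. Constants in $\lesssim$ and $\asymp$ depend only on $d$, $\kappa$ and, where it appears, $\delta$. We take $m$ to be a multiple of $2r$. The upper bounds need neither this divisibility nor $\kappa<\kappa_d$. The lower bounds hold even for rules that know $\pi$ and $\mathcal O$.

## III. Minimax error and resource scaling

**Theorem 1 (few coincidences).** *Let $\delta>0$, $N\ge2$ and $\lambda\le n^{-\delta}$. Then*

$$\mathrm{MSE}^\star\asymp\min\left\{1,\ \frac1{\sqrt{n\lambda^{2r-1}}}+\frac{N}{M\lambda^{r}}\right\}. \tag{2}$$

**Theorem 2 (many coincidences).** *There is a constant $C_0$ such that, if $N\ge2$, $n\ge C_0\log N$ and $\lambda\ge C_0\log^2(2n)$, then*

$$\mathrm{MSE}^\star\asymp\min\left\{1,\ \Big(1+\frac mT\Big)\Big(\frac1T+\frac1M\Big)\right\}. \tag{3}$$

*If the rule also receives the density matrices $\rho_i$, Eq. (3) holds without the condition on $\lambda$. In both settings the lower bound holds for all $n,N\ge1$.*

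For $d>2$, the hard ensemble in Theorem 1 consists of mixed states. The phenomenon also occurs for Haar-random pure states.

**Theorem 3 (pure states).** *Let $\pi$ be the Haar ensemble of pure states and $\mathcal O$ a rank-one projector. Under the hypotheses of Theorem 1, every rule has, for some admissible POVM, an error at least a constant times the right side of Eq. (2) with $r$ replaced by $2d-1$. For $d=2$ this matches the upper bound.*

*Number of training states —* Fix a sufficiently small $\varepsilon$, and let $m/N^2$ be large in terms of $\varepsilon$. Theorem 1 with $\delta=1/(2r)$ shows that the smallest training set reaching error $\varepsilon$ at $M=\infty$ has size

$$n^\star\asymp\varepsilon^{-1/r}\Big(\frac{m}{N^2}\Big)^{1-\frac1{2d^2-2}}. \tag{4}$$

The exponent is $5/6$ for a qubit and $15/16$ for a qutrit. At this size $N/\lambda^r\asymp\varepsilon\sqrt m$, so order $\sqrt m$ test shots are necessary and sufficient to keep the error of order $\varepsilon$. At fixed $N$, a QELM can therefore be trained and used while almost all of its outcomes are never observed.

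*Labels versus descriptions —* At fixed $N$ and $\varepsilon$, Theorem 2 gives $n^\star\asymp\sqrt m$ when the training states are known. Knowing only their labels has a polynomial cost.

*Range of the $1/(Nn_{\rm tr})$ law —* By Eq. (3), no rule attains error $O(1/T)$ for large $T$ unless $T\gtrsim m$. Under the hypotheses of Theorem 2, $T\gtrsim m$ is also sufficient at $M=\infty$, and there is no $N^{-2}$ floor. In the regime of Theorem 1, the worst-case error is always at least of order $n^{-1/2}$, although the labels are exact.

## IV. Chains of coincidences set the exponent

This section gives the idea behind the proofs.

Weight each observed outcome by the centered label of the state that produced it. The resulting readout measures $Ky$, where $y$ is the centered target and $K$ is the unknown frame operator of the device. This operator acts on an $r$-dimensional space.

Now use this readout to relabel fresh states, and repeat. The $j$-th round measures $K^jy$ and is supported on chains of $j$ states linked by common outcomes. The data contain about $n\lambda^{j-1}$ such chains.

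By the Cayley–Hamilton theorem, $y$ is a combination of $Ky,\dots,K^ry$. The readout thus lives on about $Nn\lambda^{r-1}$ outcomes, which explains the test term in Eq. (2). Its coefficients are determined by the moments $\langle y,K^jy\rangle$ with $j\le2r-1$. The last of these needs chains of $2r$ states, of which there are about $n\lambda^{2r-1}$.

For the lower bound we take $K$ tridiagonal and hide a parameter $\alpha$ in its last diagonal entry. Clusters of fewer than $2r$ states then carry no information about $\alpha$. Up to a controlled error, the response of any readout is polynomial in $\alpha$, whereas the correct response is rational. Weakening the last off-diagonal entry until even the longer clusters cannot reveal $\alpha$ produces the square root in Eq. (2).

## V. Conclusions and perspectives

The condition $n_{\rm tr}\gtrsim n_{\rm out}$ can be relaxed to Eq. (4) and no further. Three questions remain open:

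- The crossover window between the regimes of Theorems 1 and 2 is not resolved.
- For Haar-random pure states with $d>2$, we only locate the exponent between $1-1/(4d-2)$ and $1-1/(2d^2-2)$.
- We have not treated growing $d$, noisy labels, or predictors that are nonlinear in the test frequencies.

---

# Supplemental Materials

## SM1. Preliminaries

For weights put $\|w\|^2=m^{-1}\sum_aw_a^2$. Functions of $\rho$ carry the $L^2(\pi)$ norm, and $|\cdot|$ is the ordinary Euclidean norm. Define

$$(Aw)(\rho)=w\cdot p(\rho),\qquad\text{so that}\qquad A^*f=m\,\mathbb E[fp].$$

By Eq. (1),

$$\sum_ap_a(\rho)w_a^2\le d\|w\|^2. \tag{S1}$$

Hence the test variance of $w$ is at most $d\|w\|^2/M$. It does not change when a constant is added to all weights.

The range $\mathcal H$ of $A$ is the $d^2$-dimensional space of linear functions of $\rho$. On it, $AA^*$ has spectrum in $[\kappa,d]$. Let $\Pi f=f-\mathbb Ef$, $B=\Pi A$ and $\bar y=\Pi y$. On the $r$-dimensional space $\Pi\mathcal H$, the operator $K=BB^*$ also has spectrum in $[\kappa,d]$.

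From the shots of state $i$, form two conditionally independent frequency vectors $\hat p_i'$ and $\hat p_i''$, each using $N'=\lfloor N/2\rfloor$ shots.

**Lemma 1 (one batch).** *Let $(\rho_i,\hat p_i',z_i)$, $i\le n_b$, be i.i.d., with the real variable $z_i$ independent of $\hat p_i'$ given $\rho_i$. Put $f=\mathbb E[z\,|\,\rho]$ and $g=\frac m{n_b}\sum_iz_i\hat p_i'$. Then $\mathbb Eg=A^*f$, and*

$$\mathbb E\|g-\mathbb Eg\|^2\le\Big(d+\frac m{N'}\Big)\frac{\mathbb Ez^2}{n_b},\qquad \mathbb E\|A(g-\mathbb Eg)\|^2\le\frac{d^2\,\mathbb Ez^2}{n_b}.$$

*Proof.* The mean follows from conditional independence. For the variances, use

$$\mathbb E\big[\|m\hat p'\|^2\,\big|\,\rho\big]\le m\sum_ap_a^2+\frac m{N'}\le d+\frac m{N'}$$

and the pointwise bound $0\le A(m\hat p')\le d$. ∎

The readout $w=0$ has error at most one. This accounts for the minimum in all the upper bounds.

## SM2. Training rules

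### SM2.1 Upper bound in Theorem 1

We only use $\lambda\le1$. Put $\nu=n\lambda^{2r-1}\le n$. We may assume that $\nu$ exceeds a large constant.

*Features —* Group the states in pairs $(i,i^*)$, and divide the pairs into $2r+1$ batches of size $\asymp n$. Set

$$z_i^{(0)}=y_i-y_{i^*},\qquad z_i^{(j)}=u_j\cdot(\hat p_i''-\hat p_{i^*}'').$$

For $0\le j\le2r-2$, let $u_{j+1}$ be the vector $g$ of Lemma 1, computed on batch $j+1$ with $z=z^{(j)}$.

Given the earlier batches, $\mathbb E[z^{(0)}|\rho]=\bar y$ and $\mathbb E[z^{(j)}|\rho]=Bu_j$. By Eq. (S1), the second moment of $z^{(j)}$ is at most $2\|Bu_j\|^2+2d\|u_j\|^2/N'$. We claim that, for $1\le j\le2r-1$,

$$\mathbb E\|Bu_j-K^j\bar y\|^2\lesssim\frac{\lambda^{1-j}}n,\qquad \mathbb E\|u_j\|^2\lesssim N\lambda^{-j},\qquad \mathbb E(z^{(j)})^2\lesssim\lambda^{-j}. \tag{S2}$$

The third bound also holds for $j=0$, which starts an induction. Lemma 1 and $m/(Nn)=N/\lambda$ give

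$$\mathbb E\|Bu_{j+1}-K^{j+1}\bar y\|^2\le d^2\,\mathbb E\|Bu_j-K^j\bar y\|^2+C\lambda^{-j}/n,$$

$$\mathbb E\|u_{j+1}\|^2\lesssim\mathbb E\|Bu_j\|^2+(1/n+N/\lambda)\lambda^{-j},$$

where $Bu_0$ stands for $\bar y$. Since $\lambda^{-j}/n\le1/\nu\le1$, each $\mathbb E\|Bu_j\|^2$ is bounded, and Eq. (S2) follows.

*Coefficients —* Let $h_j=\langle\bar y,K^j\bar y\rangle$, and let $\hat h_j$ be the mean of $y_iz_i^{(j)}$ over batch $2r$. By Eq. (S2),

$$\Delta=\max_{0\le j\le2r-1}|\hat h_j-h_j|\qquad\text{satisfies}\qquad\mathbb E\Delta^2\lesssim1/\nu.$$

Define $c^*$ by $1-\sum_{j=1}^rc_j^*t^j=\det(I-tK^{-1})$. Then $\sum_jc^*_jK^j=I$ and $|c_j^*|\le(1+1/\kappa)^r$. Among vectors obeying the latter bound, choose $\hat c$ to minimize

$$\max_{0\le l<r}\Big|\sum_{j=1}^rc_j\hat h_{l+j}-\hat h_l\Big|.$$

The value at $c^*$ is $O(\Delta)$. Therefore $f=\sum_j\hat c_jK^j\bar y-\bar y$ satisfies $|\langle f,K^l\bar y\rangle|\lesssim\Delta$ for $0\le l<r$. Since $K^{-1}f=\sum_j(\hat c_j-c_j^*)K^{j-1}\bar y$,

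$$\|f\|^2\le d\,\langle f,K^{-1}f\rangle\lesssim\Delta .$$

*Readout —* Put $u=\sum_{j\le r}\hat c_ju_j$. The last bound and Eq. (S2) give $\mathbb E\|Bu-\bar y\|^2\lesssim\nu^{-1/2}$.

Obtain $w$ by adding to all entries of $u$ the mean of $y_i-u\cdot\hat p_i''$ over the last batch. This intercept is conditionally unbiased for $\mathbb E_\pi(y-Au)$, with mean-squared error $\lesssim\lambda^{-r}/n\le1/\nu$. The test variance is at most $d\,\mathbb E\|u\|^2/M\lesssim N/(M\lambda^r)$. ∎

### SM2.2 Upper bound in Theorem 2

Put $q=1-\kappa/d$ and $T_0=\min\{T,n\lambda\}$, so that $1/T_0\asymp(1+m/T)/T$. Use $\tau=\lceil\log T_0/\log(1/q)\rceil$ disjoint batches, of sizes

$$n_t=\Big\lfloor\frac n5\Big(\frac1\tau+\frac1{t^2}+\frac1{(\tau+1-t)^2}\Big)\Big\rfloor,\qquad1\le t\le\tau .$$

For large $C_0$, the hypotheses make $\tau/n$ and $\tau^2(1/T+1/\lambda)$ as small as we wish.

Start from $w_0=0$ and set $w_t=w_{t-1}-g_t/d$. Here $g_t$ is the vector of Lemma 1 on batch $t$, with $z_i=w_{t-1}\cdot\hat p_i''-y_i$. Choose $w_*$ with $Aw_*=y$ and $\|w_*\|^2\le1/\kappa$, and put

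$$E_t=\mathbb E\|Aw_t-y\|^2,\qquad H=1+\max_{t\le\tau}\mathbb E\|w_t-w_*\|^2<\infty.$$

At step $t$ we have $\mathbb Ez^2\le E_{t-1}+CH/N$. Lemma 1 and $1/n_t\le q-q^2$ give

$$E_t\le q^2E_{t-1}+\frac{\mathbb Ez^2}{n_t}\le qE_{t-1}+\frac{CH}{Nn_t},$$

and therefore

$$E_t\le q^t+\frac{CH}N\sum_{j\le t}\frac{q^{t-j}}{n_j}. \tag{S3}$$

In particular, $\mathbb Ez^2\lesssim q^{t-1}+H/N$. Since $\|I-A^*A/d\|\le1$, the first variance bound of Lemma 1 yields

$$H\lesssim1+\Big(1+\frac mN\Big)\sum_t\frac{q^{t-1}+H/N}{n_t}\lesssim1+\frac mT+H\tau^2\Big(\frac1T+\frac1\lambda\Big).$$

Absorbing the last term gives $H\lesssim1+m/T$. Equation (S3) now gives $E_\tau\lesssim1/T_0+H/T$, and the test variance of $w_\tau$ is $\lesssim H/M$. ∎

### SM2.3 Upper bound with known training states

By Eq. (S1), $|f|\le\sqrt{d/\kappa}\,\|f\|$ for every $f\in\mathcal H$. Apply Hoeffding's inequality to the entries of a Gram matrix. Outside an event of probability $Ce^{-cn}\lesssim1/T$, the empirical and true squared norms then agree on $\mathcal H$ within a factor of two.

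Condition on the states. Let $(f_l)$ be an empirically orthonormal basis of the linear functions restricted to the sample, and set

$$u_l=\frac mn\sum_if_l(\rho_i)\hat p_i',\qquad \hat G_{kl}=\frac1n\sum_if_k(\rho_i)\,u_l\cdot\hat p_i'',\qquad\theta_k=\frac1n\sum_if_k(\rho_i)y_i.$$

Put $G=\mathbb E[\hat G\,|\,u]$ and $\bar G=\mathbb EG$. Summing the variances of independent shots gives

$$\mathbb E\|u_l\|^2\lesssim1+\frac mT,\qquad\mathbb E\|G-\bar G\|^2\lesssim\frac1T,\qquad\mathbb E\|\hat G-G\|^2\lesssim\frac{1+m/T}T.$$

Output $w=\sum_l\hat c_lu_l$, where $\hat c$ minimizes $|\hat Gc-\theta|$ over $|c|\le2/\kappa$.

The matrix $\bar G$ represents the empirical version of $AA^*$. Outside the exceptional event, $\bar G\ge\kappa/2$, so $\bar G^{-1}\theta$ is feasible. The empirical norm of $Aw-y$ is then

$$|G\hat c-\theta|\lesssim\|\hat G-G\|+\|G-\bar G\|.$$

On the exceptional event, $|Au_l|\le d$ keeps $Aw-y$ bounded. The test variance is $\lesssim(1+m/T)/M$ in either case. ∎

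## SM3. A family of hard devices

### SM3.1 Construction

Choose traceless Hermitian matrices $\Lambda_1,\dots,\Lambda_r$ with ${\rm tr}\,\Lambda_k\Lambda_l=d\delta_{kl}$. Then $\|v\cdot\Lambda\|\le\sqrt{d-1}\,|v|$. Write states as

$$\rho(x)=\frac{I+\sqrt{d-1}\;x\cdot\Lambda}{d}.$$

The target is $\mathcal O=|1\rangle\langle1|=\rho(e_1)$, with $|e_1|=1$. The label is thus $[1+(d-1)x\cdot e_1]/d$.

We use two ensembles, which coincide for $d=2$:

- the *Haar ensemble* of pure states, for which $|x|=1$;
- the *spherical ensemble*, in which $x$ is uniform on the sphere $|x|=1/(d-1)$.

In both, $x$ has mean zero and covariance $|x|^2I/r$.

Fix $\eta\in(0,1/4)$ with $(1-2\eta)\kappa_d\ge\kappa$. Let $J$ be a real symmetric $r\times r$ matrix with spectrum in $[1-2\eta,1-\eta]$. Divide the outcomes into $m/(2r)$ *blocks*. Block $a$ carries an orthogonal matrix $R_a$ with columns $R_{a,k}$, and has the effects

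$$\mu_{a,k,\pm}=\frac1m\Big(I\pm\frac{(J^{1/2}R_{a,k})\cdot\Lambda}{\sqrt{d-1}}\Big),\qquad p_{a,k,\pm}=\frac{1\pm x\cdot J^{1/2}R_{a,k}}m .$$

Every $mp_{a,k,\pm}$ lies in $[\eta/2,2]$. The nonzero eigenvalues of $m\,\mathbb E[pp^T]$ are $1$ and those of $|x|^2J/r^2$. The task is therefore admissible for every choice of the $R_a$. For a qubit, each block is a rotated and slightly noisy measurement of three mutually unbiased bases.

We draw the $R_a$ independently from the Haar measure on $O(r)$ and bound the average error, which is at most the worst-case error. We condition on any internal randomness of the rule. The indices $(a,k)$ of the shots are uniform and independent of the states and the device, so only the signs depend on $J$.

Given a readout $w$, define $\omega_a\in\mathbb R^r$ and $W\in\mathbb R^r$ by

$$\omega_{a,k}=\frac d{d-1}\,\frac{w_{a,k,+}-w_{a,k,-}}m,\qquad W=\sum_aJ^{1/2}R_a\omega_a .$$

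Up to an additive constant, $w\cdot p-y$ equals $\frac{d-1}d\,x\cdot(W-e_1)$. The single-shot variance of $w$ is at least $\frac{\eta}{4m}\sum_{a,k}(w_{a,k,+}-w_{a,k,-})^2$. Hence

$$\mathrm{MSE}\gtrsim\mathbb E|W-e_1|^2+\frac mM\,\mathbb E\sum_a|\omega_a|^2. \tag{S4}$$

We call $\mathcal R=\mathbb E[\,|W-e_1|^2\mid\text{data}\,]$ the *posterior risk*. We use the following form of Le Cam's argument.

**Lemma 2 (indistinguishable hypotheses).** *Suppose that finitely many hypotheses give data laws $P_l$ with $\sum_l{\rm TV}(P_l,P_0)\le1/2$, and that $\sum_l\mathcal R_l\ge\beta$ for every data set. Then $\sum_l\mathbb E_l\mathcal R_l\ge\beta/2$.*

*Proof.* Integrate against $\min_lP_l$, which has mass at least $1/2$. ∎

### SM3.2 Lower bound in Theorem 2

Use either ensemble, reveal all the $x_i$, and take $J=tI$ with $t\in[1-2\eta,1-\eta]$.

*Test shots —* An unvisited block has posterior mean zero, and at most $\min\{m,T\}$ blocks are visited. Thus

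$$|\mathbb E[W|\text{data}]|^2\le\min\{m,T\}\sum_a|\omega_a|^2.$$

Either $\mathcal R\ge1/4$, or the right side is at least $1/4$. By Eq. (S4), $\mathrm{MSE}\gtrsim\min\{1,(1+m/T)/M\}$.

*The term $1/T$ —* Reveal the $R_a$ as well. Then $W=\sqrt t\,X$, where $X$ is a function of the data. For two values of $t$ at distance $\epsilon$, we have $\mathcal R_0+\mathcal R_1\gtrsim\epsilon^2$, while the relative entropy of the data laws is $O(T\epsilon^2)$. Take $\epsilon^2=c/T$, and apply Pinsker's inequality and Lemma 2.

*The term $m/T^2$ —* It suffices to treat $T\le m$. Keep the $R_a$ hidden and condition on the shot indices. The blocks are independent under the posterior.

Let block $a$ receive $k_a$ shots, and let $\mathcal L_a=\prod(1\pm\sqrt t\,x_i\cdot R_{a,k})$ be their likelihood. Put

$$Z_a(t)=\mathbb E_{R_a}\mathcal L_a,\qquad G_a(t)=\frac{\mathbb E_{R_a}[R_a\mathcal L_a]}{\sqrt t\,Z_a(t)}.$$

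Both are independent of $t$ when $k_a\le1$. Each factor of $\mathcal L_a$ lies in $[\eta/2,2]$. Hence, for a constant $C$ and $|t_1-t_0|=\epsilon$,

$$|Z_a(t_1)/Z_a(t_0)-1|+\|G_a(t_1)-G_a(t_0)\|\le\epsilon C^{k_a}.$$

For the same reason, the posterior variance of $R_a\omega_a$ is at least $C^{-k_a}|\omega_a|^2$. With $X_l=\sum_aG_a(t_l)\omega_a$, this gives

$$\mathcal R_l\gtrsim|X_l-e_1/t_l|^2+\sum_aC^{-k_a}|\omega_a|^2 .$$

Let $S=\sum_{a:k_a\ge2}C^{3k_a}$. Since $k_a$ is binomial with mean $2rT/m\le2r$,

$$\mathbb ES\le m\sum_{k\ge2}\frac{(2rC^3T/m)^k}{k!}\lesssim\frac{T^2}m.$$

Take $\epsilon^2=c\min\{1,m/T^2\}$ with $c$ small. With probability at least $1/2$ over the shot indices, $\epsilon^2S\le1/2$.

On this event the $\chi^2$ divergence between the two sign laws is at most $e^{\epsilon^2S}-1<1$, so their total variation distance is at most $1/2$. By Cauchy–Schwarz,

$$|X_1-X_0|^2\le\epsilon^2S\sum_aC^{-k_a}|\omega_a|^2\lesssim\mathcal R_0.$$

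Hence $\mathcal R_0+\mathcal R_1\gtrsim|1/t_1-1/t_0|^2\ge\epsilon^2$. Lemma 2 completes the proof of Theorem 2. ∎

## SM4. Lower bounds with few coincidences

### SM4.1 Chains of subspaces

A *chain of length $s$* is a sequence $\mathbb Re_1=V_1\subsetneq\dots\subsetneq V_s=\mathbb R^r$ whose orthogonal projections $\mathsf P_j$ satisfy

$$\mathbb E[x\mid \mathsf P_jx]=\mathsf P_jx. \tag{S5}$$

Set $V_0=\{0\}$, and $V_j=\mathbb R^r$ for $j>s$. Equation (S5) holds whenever $V_j$ is the fixed space of a compact group of orthogonal maps preserving $\pi$, as one sees by averaging over the group.

The spherical ensemble has a chain of length $r$, given by any complete flag that starts at $e_1$.

The Haar ensemble has a chain of length $2d-1$, made of the following spaces of traceless matrices:

1. For $1\le j\le d-1$, the diagonal matrices whose last $d-j$ entries agree. This is the fixed space of $U(1)^j\times U(d-j)$.
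2. For $2\le l\le d$, the real symmetric matrices whose off-diagonal entries lie in the leading $l\times l$ block. This is the fixed space of complex conjugation together with the diagonal phases on the last $d-l$ coordinates.
3. The whole space.

The remaining claims of Theorems 1 and 3 therefore follow from one statement.

**Proposition.** *Suppose that one of these ensembles has a chain of length $s$, and that $\lambda\le n^{-\delta}$. Then every rule has, on some device of SM3.1,*

$$\mathrm{MSE}\gtrsim\min\left\{1,\ \frac1{\sqrt{n\lambda^{2s-1}}}+\frac N{M\lambda^s}\right\}.$$

For bounded $n$ this follows from SM3.2, because $m/T^2=1/(n\lambda)\ge1/n$. We therefore assume that $n$ is large.

Choose unit vectors $e_j\in V_j\cap V_{j-1}^\perp$. For $b,\alpha\in[0,1]$, set

$$J=\Big(1-\frac{3\eta}2\Big)I+\frac\eta4\Big[\sum_{j=1}^{s-2}(e_je_{j+1}^T+e_{j+1}e_j^T)+b\,(e_{s-1}e_s^T+e_se_{s-1}^T)+\alpha\,e_se_s^T\Big].$$

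The bracket has norm at most $2$, so $J$ has the required spectrum. Moreover $JV_j\subseteq V_{j+1}$, and $JV_{s-1}=V_{s-1}$ when $b=0$.

Cramer's rule on the invariant subspace ${\rm span}(e_1,\dots,e_s)$ gives

$$e_s\cdot J^{-1}e_1=\frac{b\,(-\eta/4)^{s-1}}{D(\alpha)}. \tag{S6}$$

Here $D$ is the determinant of $J$ on that subspace. It is affine in $\alpha$, and both $D$ and its slope are $\asymp1$.

### SM4.2 The coincidence graph

Form the bipartite multigraph with one vertex for each training state, one vertex for each block, and one edge for each shot. Let $\nu_j$ be the number of components with at least $j$ states. Put $L=\max\{2s,\lceil2/\delta\rceil\}$.

**Lemma 3 (typical graphs).** *For large $n$, with probability at least $1/2$, the graph is a forest, every component has at most $L$ states, and $\nu_j\le Cn\lambda^{j-1}$ for $j=s$ and $j=2s$.*

*Proof.* Given the shots of all other states, a state shares a block with a specified other state with probability at most $2rN^2/m$. Consider a tree on $j$ specified states, in which adjacency means sharing a block. Removing leaves one at a time shows that it occurs with probability at most $(2rN^2/m)^{j-1}$. Thus $\mathbb E\nu_j\le C_jn\lambda^{j-1}$, and in particular $\mathbb E\nu_{L+1}\lesssim1/n$.

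The expected number of cycles through $j\ge1$ states, counting double edges, is at most $(2r\lambda)^j$. The sum over $j$ tends to zero as $n\to\infty$. Markov's inequality finishes the proof. ∎

From now on, condition on such a graph, on all shot indices, and on the labels. Their joint law does not depend on $J$.

Let $\mathbb E_0$ average over independent Haar matrices $R_a$ and over independent $x_i$ conditioned on their labels. For a subtree $\mathcal T$ with given signs, define

$$\mathcal L_{\mathcal T}=\prod_{\text{edges of }\mathcal T}(1\pm x_i\cdot J^{1/2}R_{a,k}),\qquad Z_{\mathcal T}=\mathbb E_0\mathcal L_{\mathcal T},\qquad\langle F\rangle_{\mathcal T}=\frac{\mathbb E_0[F\mathcal L_{\mathcal T}]}{Z_{\mathcal T}}.$$

The signs in different components are independent, with densities $Z_{\mathcal T}$ relative to uniform signs. The posterior is the product of the laws $\langle\cdot\rangle_{\mathcal T}$ over the components.

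Call a block *shared* if it has degree at least two. The *core* of $\mathcal T$ consists of its states and its shared blocks. A block of degree one integrates to $1$, and the core has fewer than $2L$ edges. Hence $Z_{\mathcal T}\asymp1$, and the posterior density of the core variables relative to $\mathbb E_0$ is $\asymp1$, uniformly in $N$.

### SM4.3 What a tree reveals

We use the first fundamental theorem for the orthogonal group [15]. It states that an $O(r)$-invariant multilinear function of vectors in $\mathbb R^r$ is a linear combination of products of inner products, taken over perfect matchings of its arguments.

**Lemma 4 (trees).** *Let $\mathcal T$ be a subtree with $j\le L$ states.*

1. *For each state $i$ and block $a$ of $\mathcal T$, and each $\omega$, we have $\langle x_i\rangle_{\mathcal T}\in V_j$ and $\langle J^{1/2}R_a\omega\rangle_{\mathcal T}\in JV_j$. If $b=0$, both vectors lie in $V_{s-1}$.*
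2. *We have $|\partial_\alpha Z_{\mathcal T}|\lesssim b^2$. If $j<2s$, then $\partial_\alpha Z_{\mathcal T}=0$.*
3. *The quantities $Z_{\mathcal T}$, $\mathbb E_0[x_i\mathcal L_{\mathcal T}]$ and, for shared $a$, $J^{-1}\mathbb E_0[J^{1/2}R_a\omega\,\mathcal L_{\mathcal T}]$ are polynomials in $\alpha$ of degree at most $L$.*

*Proof.* (1) We induct on the number of vertices.

Deleting a block $a$ leaves subtrees $\mathcal T_l$, each containing one neighbor $i_l$ of $a$. Put $\xi_l=\langle x_{i_l}\rangle_{\mathcal T_l}$. Each edge factor is affine in $x_{i_l}$, so integrating out the subtrees leaves the following weight for $R_a$:

$$\prod_lZ_{\mathcal T_l}\;\prod_l\big(1\pm(J^{1/2}\xi_l)\cdot R_{a,k_l}\big). \tag{S7}$$

This weight is invariant under $R_a\mapsto UR_a$ for every orthogonal $U$ that fixes all the $J^{1/2}\xi_l$. Therefore

$$\langle J^{1/2}R_a\omega\rangle_{\mathcal T}\in{\rm span}\{J\xi_l\}\subseteq JV_j.$$

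Deleting a state $i$ leaves subtrees with at most $j-1$ states. Integrating them out gives $x_i$ a weight proportional to $\prod_l(1+x_i\cdot v_l)$, with $v_l\in JV_{j-1}\subseteq V_j$. Both this weight and the label depend only on $\mathsf P_jx_i$. Equation (S5) then gives $\langle x_i\rangle_{\mathcal T}\in V_j$.

When $b=0$, the same induction stays inside $V_{s-1}$.

(2) Remove the blocks of degree one, and differentiate the factors of one block at a time. By the fundamental theorem, the Haar average of the second product in Eq. (S7) is a polynomial in the numbers $\xi_l\cdot J\xi_{l'}$ with $l\ne l'$. Only finitely many such polynomials occur, so their coefficients are bounded. The $\xi_l$ and $Z_{\mathcal T_l}$ do not involve block $a$. The contribution of this block to $\partial_\alpha Z_{\mathcal T}$ is thus a bounded combination of the products

$$(\xi_l\cdot e_s)(\xi_{l'}\cdot e_s),\qquad l\neq l'.$$

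By (1), such a product vanishes unless the disjoint subtrees $\mathcal T_l$ and $\mathcal T_{l'}$ both have at least $s$ states. Also by (1), each factor vanishes at $b=0$. Its derivative in $b$ is bounded, because the core has boundedly many edges and $Z_{\mathcal T_l}\asymp1$. Each factor is therefore $O(b)$.

(3) Expand the product over the core edges. By the fundamental theorem, a moment of order $2t$ of the columns of $J^{1/2}R_a$ is a combination of tensor products of $t$ copies of $J$, and odd moments vanish. At most $2L$ columns occur in total, and $J$ is affine in $\alpha$. In the last quantity, the free index sits on one copy of $J$, which $J^{-1}$ cancels. ∎

### SM4.4 Proof of the Proposition

*The test term —* Take $b=1$ and $\alpha=0$, and let $\theta=J^{-1}e_s$. Then $|\theta|\le2$ and $\theta\perp JV_{s-1}$. By Eq. (S6), $|\theta\cdot e_1|\asymp1$.

By Lemma 4(1), blocks in components with fewer than $s$ states do not contribute to $\theta\cdot\mathbb E[W|\text{data}]$. At most $NL\nu_s\lesssim Nn\lambda^{s-1}$ blocks remain. By Cauchy–Schwarz, either $\mathcal R\gtrsim1$ or

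$$\sum_a|\omega_a|^2\gtrsim\frac1{Nn\lambda^{s-1}}.$$

Equation (S4) and $m/(Nn)=N/\lambda$ give $\mathrm{MSE}\gtrsim\min\{1,N/(M\lambda^s)\}$.

*Hypotheses for the training term —* Take

$$b^4=c\min\Big\{1,\frac1{n\lambda^{2s-1}}\Big\},\qquad\alpha_l=\frac l{L+1},\quad0\le l\le L+1.$$

By Lemma 4(2), the $\chi^2$ divergence between the sign laws at $\alpha_l$ and at $0$ is at most $(1+Cb^4)^{\nu_{2s}}-1$. For small $c$, the total variation distances therefore sum to at most $1/2$, and $b^4\nu_{2s}\le1$. By Lemma 2 and Eq. (S4), it remains to prove that

$$\sum_l\mathcal R_{\alpha_l}\gtrsim b^2\qquad\text{for every data set.} \tag{S8}$$

*Reduction to the cores —* Fix the data, and hence the $\omega_a$. Condition further on all core variables. An unvisited block then contributes mean zero to $W$. A block of degree one, with edge $(i,k,\pm)$, contributes mean $\pm\omega_{a,k}Jx_i/r$. Since $\mathsf P_1x_i$ is determined by the label,

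$$\mathbb E[W\mid\text{data, cores}]=c_0Je_1+\sum_{\mathcal T}W_{\mathcal T},$$

$$W_{\mathcal T}=J\sum_{i\in\mathcal T}c_i\,(x_i-\mathsf P_1x_i)+\sum_{a\in\mathcal T\ \text{shared}}J^{1/2}R_a\omega_a .$$

Here $\mathcal T$ runs over the components. The numbers $c_0$ and $c_i$ depend on the data but not on $\alpha$.

Under $\mathbb E_0$, the summands of $W_{\mathcal T}$ are independent and centered. Its total variance is thus comparable to

$$\zeta_{\mathcal T}^2=\sum_{i\in\mathcal T}c_i^2\,\mathbb E_0|x_i-\mathsf P_1x_i|^2+\sum_{a\in\mathcal T\ \text{shared}}|\omega_a|^2 .$$

The posterior density of the core is $\asymp1$. Hence the posterior variance of $W_{\mathcal T}$ is $\gtrsim\zeta_{\mathcal T}^2$, and $F_{\mathcal T}(\alpha)=\mathbb E_0[W_{\mathcal T}\mathcal L_{\mathcal T}]$ satisfies $|F_{\mathcal T}|\lesssim\zeta_{\mathcal T}$. Put $\zeta^2=\sum_{\mathcal T}\zeta_{\mathcal T}^2$. Jensen's inequality and the independence of the components give

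$$\mathcal R_\alpha\gtrsim\Big|c_0Je_1+\sum_{\mathcal T}\frac{F_{\mathcal T}(\alpha)}{Z_{\mathcal T}(\alpha)}-e_1\Big|^2+\zeta^2. \tag{S9}$$

*Freezing the denominators —* Replace each $Z_{\mathcal T}(\alpha)$ by $Z_{\mathcal T}(0)$. By Lemma 4(2), this affects only the $\nu_{2s}$ components with at least $2s$ states. The vector in Eq. (S9) therefore moves by at most

$$Cb^2\sqrt{\nu_{2s}}\;\zeta\le C\zeta ,$$

which the variance term absorbs, however large the weights are.

By Lemma 4(3), the new vector is $JQ(\alpha)-e_1$, where $Q$ is a vector polynomial of degree at most $L$ determined by the data. Consequently

$$\mathcal R_\alpha\gtrsim\big|e_s\cdot Q(\alpha)-e_s\cdot J^{-1}e_1\big|^2 .$$

Take the finite difference of order $L+1$ over the points $\alpha_l$. It annihilates $Q$. On $1/D$ it equals $(L+1)^{-(L+1)}$ times the derivative of order $L+1$ at some point of $[0,1]$, and that derivative has modulus $\asymp1$. By Eq. (S6), the expression inside the modulus has size $\gtrsim b$ at some $\alpha_l$. This proves Eq. (S8), the Proposition, and Theorems 1 and 3. ∎
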